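\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ma}{\mathsf a}
\newcommand{\mb}{\mathsf b}
\newcommand{\mh}{\mathsf h}
\newcommand{\un}{\underline}

\title{Beyond Independent Gaussian Factors: Universal Local Statistics of Lyapunov Exponents for Complex Random Matrices with Short Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The steps of a random linear evolution are usually neither Gaussian nor independent. We study products of $M$ complex $N\times N$ matrices whose entries, followed in time, are $N^2$ independent copies of one stochastic process. The process is centred, has unit variance, zero pseudo-covariance and bounded moments, forgets its past exponentially fast, and satisfies a non-degeneracy condition. It may be discrete and may depend nonlinearly on its past. For $M$ proportional to $N$ we prove that the local statistics of the finite-time Lyapunov exponents are given by the interpolating kernels that Akemann, Burda and Kieburg found for independent Ginibre factors. This holds at the soft edge and in the bulk, excluding an arbitrarily small fixed fraction of the smallest exponents. The model enters only through an explicit translation. It depends on the one-time fourth cumulants and not on the memory. For $N\ll M\le N^{2-\eta}$, finitely many consecutive exponents in the same range become independent Gaussians.
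\end{abstract}

\section{Introduction}

Products of random matrices model transport through disordered media, the linearisation of chaotic motion and the propagation of signals through layered networks. Since the work of Furstenberg and Kesten \cite{FK}, their basic observables have been the Lyapunov exponents. For $M$ factors of size $N$ these are the eigenvalues $\lambda_1\ge\dots\ge\lambda_N$ of
\[
\frac1{2M}\log Y^*Y,\qquad Y=X_M\cdots X_1 .
\]

Akemann, Burda and Kieburg \cite{ABK19,ABK20} showed for independent complex Ginibre factors that the local statistics change when $M$ is proportional to $N$. They found kernels, in the bulk and at the soft edge, that interpolate between a picket fence and the statistics of the Gaussian Unitary Ensemble. The bulk kernel is that of Dyson's Brownian motion with equidistant initial positions \cite{Joh}. Liu, Wang and Wang \cite{LWW} obtained the edge limit independently and proved both limits.

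Which properties of the factors does this picture need? The simulations in \cite{ABK19} test two modifications: discrete entries, and factors with memory, $X_j=A_j+A_{j-1}$. Universality for a broad class of models, including correlated ones, is conjectured in \cite{ABK20}.

The closest rigorous results in the literature assume independent factors. Ahn \cite{Ahn} proved edge universality for right unitarily invariant factors, and Gu and Liu \cite{GL} treated truncated unitary matrices. Without invariance, Hanin and Jiang \cite{HJ} obtained the global density for i.i.d.\ entries with a bounded density. Exactly solvable dependent products are known for a fixed number of factors \cite{AS}.

Here we give up Gaussianity, unitary invariance and independence in time simultaneously. Under the assumptions of Section 2 we locate the picket fence (Theorem \ref{t:qr}) and prove convergence to the bulk and soft edge kernels (Theorems \ref{t:bulk} and \ref{t:edge}). Theorem \ref{t:gauss} treats the regime $N\ll M\le N^{2-\eta}$. The class contains moving averages and autoregressions with discrete noise, as well as Markov chains. Only exponents $\lambda_k$ with $k\le(1-\varepsilon)N$ are considered.

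\section{Qualitative Discussion}

Let $(\xi_j)_{j\ge1}$ be a complex process adapted to a filtration $(\mathcal F_j)_{j\ge0}$, with
\[
\E\xi_j=0,\qquad \E|\xi_j|^2=1,\qquad \E\xi_i\xi_j=0\qquad\text{for all }i,j .
\]
Stationarity is not required. The sequences $(X_j(a,b))_{j\geq 1}$, $1\le a,b\le N$, are independent copies of this process. We assume the following throughout.

\begin{itemize}
\item[(A1)] \emph{Moments.} $\sup_j\E|\xi_j|^p<\infty$ for every $p$.
\item[(A2)] \emph{Short memory.} There are $\rho<1$ and constants $K_p$ such that
$\|\E[\pi\mid\mathcal F_s]-\E\pi\|_{L^p}\le K_p\rho^u$
for all $p<\infty$, whenever $\pi$ is a product of at most four of the variables $\xi_j,\bar\xi_j$ with $j\ge s+u$.
\item[(A3)] \emph{Non-degeneracy.} There are $\sigma_\ell\in(0,1]$ with $\sigma_\ell^{1/\ell}\to1$ such that, for all $j\geq1$, $\ell\ge0$ and $z_i\in\mathbb C$,
\[
\operatorname{Var}\Big(\operatorname{Re}\sum_{i=0}^\ell z_i\xi_{j+i}\,\Big|\,\mathcal F_{j-1}\Big)\ge\tfrac12\sigma_\ell^2|z_0|^2\quad\text{a.s.}
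\]
\end{itemize}

\emph{Linear filters.} Let $\zeta_j$ be i.i.d.\ with all moments, $\E\zeta_j=\E\zeta_j^2=0$ and $\E|\zeta_j|^2=1$. Let $g(z)=\sum_{u\ge0}g_uz^u$ be analytic near the closed unit disc and have no zeros in the open disc. Then $\xi_j=\sum_ug_u\zeta_{j-u}$ is admissible after normalisation. Indeed, (A1) and (A2) follow from the exponential decay of $g_u$. For (A3), the coefficient of $\zeta_{j+u}$ in $\sum_i z_i\xi_{j+i}$ is $w_u=\sum_iz_ig_{i-u}$. Writing $1/g=\sum \tilde g_uz^u$, we have $z_0=\sum_{u\le\ell}\tilde g_uw_u$ and $|\tilde g_u|\le e^{o(u)}$, so Cauchy--Schwarz applies. One may also set $\zeta_j=0$ for $j\le0$. The choice $g=1+z$ gives the model with memory of \cite{ABK19}, now without the restriction to Gaussian $A_j$.

\emph{Markov chains.} Take a stationary chain on a finite subset of $\mathbb C$, with unit variance, positive transition probabilities and a law invariant under $\xi\mapsto i\xi$. Uniform ergodicity gives (A2). Given all other times, each value of $\xi_j$ has probability bounded below, which gives (A3). For example, at each step every entry may be redrawn from the normalised set $\{0,\pm1,\pm i,\pm1\pm i\}$ with a small fixed probability, and kept otherwise.

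Let $\psi$ be the digamma function and put
\begin{equation}\label{centre}
\kappa_j=\E|\xi_j|^4-2,\qquad \mathcal K=\sum_{j=1}^M\kappa_j,\qquad
\bar\Lambda_k=M\psi(N-k+1)-\frac{k\mathcal K}{N^2},\qquad
c_k=\bar\Lambda_k+\log\frac{N-k+1}{k}.
\end{equation}
We will see that $c_k$ is the position of the $k$th picket for the variables $2M\lambda_i$. The local spacing is $\gamma\approx M/(N-k)$, and the width-to-spacing ratio of \cite{ABK19} is $\gamma^{-1/2}$. For a stationary process, the fence is therefore displaced from its Ginibre position by $-\kappa_1\frac kN(1-\frac kN)$ spacings.

The proof replaces the factors by independent Ginibre matrices, starting with the last one. The difficulty is that the subspace carried along by the product depends on the entire past and is correlated with the next factor. The error of one replacement involves traces that connect different times. These satisfy a system of loop equations whose linearisation is a contraction. A separate argument shows that they never leave the region in which the linearisation is valid.

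\section{Unfolding for Dependent Factors}

As in \cite{New}, we first study the QR decomposition. Let $Q_0$ be a Haar unitary, independent of the factors. Write $X_jQ_{j-1}=Q_j\mathsf R_j$ with $Q_j$ unitary and $\mathsf R_j$ upper triangular, and set
\[
\Lambda_k(T)=\sum_{j=1}^T\log|\mathsf R_j(k,k)|^2,\qquad\Lambda_k=\Lambda_k(M).
\]
Vanishing pivots are omitted from the sum. By Lemma \ref{l:out} they occur with negligible probability for the indices considered.

\begin{theorem}\label{t:qr}
Assume (A1)--(A3), and fix $\varepsilon,\eta,D,t_0>0$ and $d\ge1$. For large $N$, all $M\le N^2$, $0\le k\le(1-\varepsilon)N$ and $t\in\mathbb R^d$ with $|t|\le t_0$,
\[
\bigg|\E\exp\Big(i\sum_{j=1}^dt_j\Big[\Lambda_{k+j}+\frac{k\mathcal K}{N^2}\Big]\Big)
-\prod_{j=1}^d\Big(\frac{\Gamma(N-k-j+1+it_j)}{\Gamma(N-k-j+1)}\Big)^M\bigg|
\le M|t|N^{-3/2+\eta}+N^{-D}.
\]
If $M=O(N)$ and $k\geq1$, then also $\Pp(|\Lambda_k-\bar\Lambda_k|>y)\le C_py^{-p}$ for every $p$ and $1\le y\le N$.
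\end{theorem}

The rest of this section proves the theorem.

\subsection*{Conventions}

Put $n=N-k$ and $r=k/n$, and divide all factors by $\sqrt n$. Add independent Ginibre factors at the times $-N<j\le0$ and start the QR recursion at time $-N$. This produces a Haar matrix $Q_0$. From now on $\mathcal F_j$ is the joint filtration of all entries, and $V_j$ is the span of the first $k$ columns of $Q_j$.

For $0\le\tau\le1$, the \emph{hybrid} $(T,\tau)$ is the sequence stopped at time $T$, with $X_T$ replaced by $\tau X_T+\sqrt{1-\tau^2}X^{\rm G}$. Here $X^{\rm G}$ is an independent Ginibre matrix with entries of variance $1/n$. The hybrids satisfy (A1)--(A3) with common constants, and all estimates below are uniform over them.

An event holds with high probability (w.h.p.) if its complement has probability $O(N^{-D})$ for every $D$. We write $F\prec\omega$ if $|F|\le N^\eta\omega$ w.h.p.\ for every $\eta>0$.

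Let $C_{ij}=\E\xi_i\bar\xi_j$. By (A3), $|C_{ij}|^2\le1-\sigma_0^2$ for $i\ne j$. After increasing $\rho$, (A2) therefore gives $|C_{ij}|\le\rho^{|i-j|}$. Set
\[
m=\lceil10\log N/|\log\rho|\rceil,\qquad L=8m,\qquad s=T-L .
\]
We work in the time window $[s,T]$. A time $i$ is \emph{recent} if $i\ge T-4m$. The \emph{depth} of a pair of times is $\operatorname{dep}(i,j)=T-\min(i,j)$.

\subsection*{Absence of outliers}

\begin{lemma}\label{l:out}
Let $V$ be an $\mathcal F_{j-1}$-measurable subspace with $k\le\dim V\le k+d$. W.h.p.\ $\|X_j\|\le C$, and $\|X_jv\|\ge c\|v\|$ on $V$. For every $\epsilon>0$ there is $\ell\geq1$, independent of $N,j,k,V$, such that w.h.p.\ the product $\mathcal Y=X_{j+\ell}\cdots X_j$ satisfies
\[
\|\mathcal Yv\|\ge e^{-\epsilon\ell}\|v\|\quad(v\in V),\qquad
\operatorname{dist}(\mathcal Yx,\mathcal YV)\le e^{\epsilon\ell}\|x\|\quad(x\in\mathbb C^N).
\]
\end{lemma}

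\begin{proof}
The bound on $\|X_j\|$ is standard for centred i.i.d.\ entries with all moments.

\emph{(a) Transfer from Gaussian matrices.} We use the spectrum universality theorem of Brailovskaya and van Handel \cite{BvH}. Let $Z=Z_0+\sum Z_i$ be self-adjoint of size $N'$, with $Z_0$ deterministic and the $Z_i$ self-adjoint, independent, centred and of norm at most $R$. Put $\sigma^2=\|\E(Z-Z_0)^2\|$ and $\sigma_*^2=\sup_{\|v\|=\|w\|=1}\E|v^*(Z-Z_0)w|^2$. Then, except with probability $N'e^{-t}$, the spectra of $Z$ and of the Gaussian matrix with the same mean and covariance are within Hausdorff distance
$C(\sigma_*t^{1/2}+R^{1/3}\sigma^{2/3}t^{2/3}+Rt)$.

Consider a bounded number of factors, and their Gaussian counterparts with the same means and covariances given $\mathcal F_{j-1}$. Let $\mathcal P$ be a fixed self-adjoint polynomial in the factors, their adjoints and the projection $P$ onto $V$. We claim that if $\mathcal P\ge c>0$ w.h.p.\ for the counterparts, then $\mathcal P>0$ w.h.p.\ for the factors.

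To see this, truncate the entries at $N^{-1/4}$. W.h.p.\ this leaves the matrices unchanged, and it changes their conditional means and covariances by less than any power of $N$. The self-adjoint linearisation \cite{And} of $\mathcal P-x$ is a pencil, affine in the matrices. For bounded matrices, the norm of its inverse is comparable to $1+\|(\mathcal P-x)^{-1}\|$. Apply the theorem conditionally to this pencil, with $R=O(N^{-1/4})$, $\sigma\prec1$, $\sigma_*\prec N^{-1/2}$ and $t=\log^2N$. Letting $x$ run through a sufficiently fine finite net excludes spectrum of $\mathcal P$ in $[-C,0]$, which proves the claim. The same argument works without conditioning.

\emph{(b) Global law.} Let $W$ be a product of $\ell$ factors whose entry vectors are i.i.d.\ over $(a,b)$. Assume that they satisfy (A1) and have the first and second moments of $\ell$ consecutive $\xi$'s. For every $\delta>0$ and all large $\ell$, the singular values of $W$ satisfy w.h.p.
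\begin{equation}\label{global}
\max_i\big|\mathrm s_i(W)^{2/\ell}-(N-i)/n\big|\le\delta .
\end{equation}
Indeed, the limiting moments of $(n/N)^\ell W^*W$ are sums over non-crossing pairings of letters $X$ with letters $X^*$, weighted by the covariances. Read $X_i$ as a step from height $i-1$ to height $i$, and $X_i^*$ as the reverse step. There are equally many steps up and down between two paired letters, so paired letters carry the same time. The moments thus do not depend on $C$. They are those of the Fuss--Catalan law, which is supported in $[0,e(\ell+1)]$ and has Mellin transform
\[
\frac{\Gamma((\ell+1)t+1)}{\Gamma(t+1)\Gamma(\ell t+2)} .
\]
Taking $t=j/\ell$ shows that its image under $x\mapsto x^{1/\ell}$ tends to the uniform law on $[0,1]$.

Changing one row in all factors changes $W$ by rank at most $\ell$. Hence the counting function concentrates by McDiarmid's inequality. Finally, $(n/N)^\ell\|W\|^2\le e(\ell+1)+1$ w.h.p. For Gaussian entries this follows from strong convergence \cite{HT} and Gaussian concentration, and in general from (a). Uniformity follows from compactness of the set of $\ell\times\ell$ correlation matrices. This proves \eqref{global}.

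\emph{(c) Rectangular matrices.} Let $\Omega$ be a deterministic matrix plus $\sigma$ times a submatrix of $X^{\rm G}$, with at least $\delta N/2$ more rows than columns. For a unit vector $v$, the number $1/v^*(\Omega^*\Omega)^{-1}v$ is, after a rotation, the squared distance of one column from the span of the others. It stochastically dominates $\sigma^2/n$ times a Gamma variable of shape $\delta N/2$. For $q=\lfloor\delta N/4\rfloor$ and $B\ge0$, the average of $(v^*Bv)^q$ over the sphere is at least $4^{-N}\|B\|^q$. Therefore
\begin{equation}\label{rect}
\E\|(\Omega^*\Omega)^{-1}\|^q\le(C_\delta/\sigma^2)^q .
\end{equation}

\emph{(d) Conclusion.} Pass to the conditionally Gaussian counterparts, and write $\mathcal Y=WX_j$. Unconditionally their entry vectors are still i.i.d.\ with the same first two moments, so \eqref{global} applies to $W$. By (A3) we can write $X_j=S+\sigma_\ell X^{\rm G}$, with $X^{\rm G}$ independent of $(S,W,V)$.

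Let $P_\pm$ project onto the top $\max(k\pm\lceil\delta N\rceil,0)$ right singular vectors of $W$. Then $\|Wx\|\ge e^{-C\delta\ell}\|P_+x\|$ and $\|W(1-P_-)\|\le e^{C\delta\ell}$. By \eqref{rect}, w.h.p.\ $P_+X_j|_V$ is bounded below by $1/K$, where $K=C'_\delta/\sigma_\ell=e^{o(\ell)}$. Applied to the adjoint, \eqref{rect} gives a right inverse of $P_-X_j|_V$. Hence there is a map $\mathcal J:\mathbb C^N\to V$ with $\|\mathcal J\|\le K$ and $P_-X_j(1-\mathcal J)=0$. If $P_-=0$, take $\mathcal J=0$.

Choose $\delta$ small and then $\ell$ large. We get $\|\mathcal Yv\|\ge2e^{-\epsilon\ell}\|v\|$ on $V$ and $\|\mathcal Y(1-\mathcal J)\|\le e^{\epsilon\ell}/2$. Thus both polynomials
\[
P(\mathcal Y^*\mathcal Y-e^{-2\epsilon\ell})P+1-P,\qquad
e^{2\epsilon\ell}+2K^2\mathcal YP\mathcal Y^*-\mathcal Y\mathcal Y^*
\]
are bounded below by positive constants. By (a) they are positive for the original factors. Compressing the first to $V$ and the second to $(\mathcal YV)^\perp$ gives the two bounds. The one-step lower bound follows from \eqref{rect} and (a) with $W=P_+=1$.
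\end{proof}

\subsection*{A Green function for the moving subspace}

For $i,j\in[s,T]$, let $Y_{ij}=X_i\cdots X_{j+1}$, with $Y_{ii}=1$ and $Y_{ij}=0$ for $i<j$. Let $u_s$ be an orthonormal frame of $V_s$, and put $u_i=Y_{is}u_s$. Define $\phi=\log\det u_T^*u_T$ and
\[
A_{ij}=u_i(u_T^*u_T)^{-1}u_j^*,\qquad H_{ij}=Y_{ij}-A_{iT}Y_{Tj},\qquad B_{ij}=Y_{Ti}^*H_{Tj},\qquad
G=\begin{pmatrix}A&H\\H^*&-B\end{pmatrix}.
\]
The two groups of block indices of $G$ are written $i$ and $\un i$. Let $\mathbb X$ be the Hermitian matrix with the block $X_l$ in position $(\un l,l-1)$ and $X_l^*$ in position $(l-1,\un l)$, for $s<l\le T$. Differentiating the definitions gives
\begin{equation}\label{var}
\delta G=G\,\delta\mathbb X\,G,\qquad \delta\phi=-\tr(G\,\delta\mathbb X).
\end{equation}
The definitions also give, for each column index $\iota$,
\begin{equation}\label{rec}
G_{i\iota}=\delta_{\un i\iota}+X_iG_{i-1,\iota}\ \ (i>s),\qquad
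G_{\un i\iota}=\delta_{i\iota}+X_{i+1}^*G_{\un{i+1},\iota}\ \ (i<T),\qquad
G_{\un T\iota}=\delta_{T\iota}-G_{T\iota}.
\end{equation}

To bound $G$, put $R_{il}=u_i(u_l^*u_l)^{-1}u_l^*$ and $Z_{lj}=(1-R_{ll})Y_{lj}$ for $i,j\le l$. Both families are multiplicative over adjacent time intervals. Lemma \ref{l:out} bounds their norms by $C_\epsilon e^{\epsilon L}$ w.h.p., for every $\epsilon$. They are therefore $\prec1$. Now $A_{ij}=R_{iT}R_{jT}^*$ and $B_{ij}=Z_{Ti}^*Z_{Tj}$. Telescoping in the final time gives
\begin{equation}\label{tele}
H_{ij}=1_{i\ge j}Z_{ij}-1_{i<j}R_{ij}-\sum_{\max(i,j)<l\le T}R_{il}X_lZ_{l-1,j}.
\end{equation}
Consequently $\|G\|\prec1$.

A prime will indicate that $V_s$ has been replaced by an $\mathcal F_s$-measurable space $V_s'\supset V_s$ of dimension at most $k+d$, with $n$ unchanged. Again $\|G'\|\prec1$. If one dimension is added, and $f$ is a unit vector in $V_T'\ominus V_T$, then
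\begin{equation}\label{rank}
G'-G=zz^*,\qquad z_i=R'_{iT}f,\qquad z_{\un i}=-Y_{Ti}^*f .
\end{equation}
In general $G'-G$ is a sum of at most $d$ such terms.

Finally, let $\ma,\mb,\mh$ be the scalar matrices with entries $n^{-1}\tr A_{ij}$, $n^{-1}\tr B_{ij}$ and $n^{-1}\tr H_{ij}$.

\subsection*{Cumulant expansions}

Given $\mathcal F_s$, the vectors $(X_l(a,b))_{s<l\le T}$ are independent for different $(a,b)$. To each of them we apply the expansion \cite{KKP,EKS}
\begin{equation}\label{cum}
\E[\omega_iF(\omega)]=\sum_{|\mathbf q|<q_0}\frac{\kappa_{\mathbf q+e_i}(\omega)}{\mathbf q!}\,\E\,\partial^{\mathbf q}F(\omega)+\text{remainder},
\end{equation}
conditionally on $\mathcal F_s$. Entries and their conjugates count as separate coordinates. The formula is exact for polynomials of degree less than $q_0$, so Taylor's theorem controls the remainder.

Our functions are singular where $u_T$ loses rank, and $\|A_{ss}\|$ diverges there. We multiply them by smooth cutoffs that equal one for $\|G\|_{\rm HS},\|G'\|_{\rm HS}\le N$ and vanish beyond $2N$. All derivatives are then polynomially bounded. By \eqref{var}, the bounds $\|G\|,\|G'\|\prec1$ persist while one entry vector, whose length is $\prec N^{-1/2}$, is scaled down to zero. So w.h.p.\ the cutoffs are inactive along this segment, and the derivatives are bounded by a power of $N$ independent of their order. For large $q_0$, the cutoffs and remainders thus contribute $O(N^{-D})$. We suppress them from now on.

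All conditional cumulants of the $\xi$'s are $\prec1$. Those of order at most four that contain a recent time agree with the unconditional ones up to $O_\prec(N^{-10})$. To see this, order the times together with $s$. There is a gap of length at least $m$. If it directly follows $s$, apply (A2) to each moment. Otherwise (A2) factorises the moments across the gap, and both cumulants are $O_\prec(N^{-10})$.

Similarly, a cumulant of order at most four containing $T$ and a time $\le T-3m$ is $O_\prec(N^{-10})$. Terms with such small coefficients satisfy all the bounds below trivially. In particular, we may set $C_{il}=0$ for $|i-l|>m$.

Write $\partial_l=\partial/\partial X_l(a,b)$, and let $\partial^q$ denote any derivative of order $q\geq1$ in the position $(a,b)$. We distinguish two classes of functions.
\begin{itemize}
\item $F$ is of \emph{trace type} if $\partial^qF\prec1$ for all $q$, and $\sum_{a,b}|\partial^qF|^2\prec N$ for odd $q$. In this case put $\omega=1$.
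\item $F$ is of \emph{vector type} if $\partial^qF\prec1$ and $\sum_{a,b}|\partial^qF|\prec N$ for all $q$, and $\sum_{a,b}|\partial^1F|^2\prec1$. In this case put $\omega=N^{-1/2}$.
\end{itemize}
Let $W$ be a block of $G$. By \eqref{var}, $\partial^q\tr W$ is a sum of products of $q$ entries of matrices of norm $\prec1$. Each of $a,b$ occurs $q$ times as an index. For odd $q$, one entry therefore has position $(a,b)$ or $(b,a)$. Hence $\tr W$ is of trace type, and so is $n$ times a product of normalised traces.

Let $v,w$ be $\mathcal F_s$-measurable unit vectors. Each term in a derivative of $v^*Ww$, of $\tr(W'-W)$ or of $\phi'-\phi$ contains two coordinates of vectors of norm $\prec1$. In a first derivative, one is taken at $a$ and the other at $b$. So these functions are of vector type. Normalised traces are also of vector type, as are products of vector type functions that are $\prec1$.

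If $F_1,\dots,F_h$ have the same type, and $q=\sum q_i$ satisfies $q\ge3$ or $q=h=2$, then
\begin{equation}\label{count}
N^{-q/2}\sum_{a,b}\prod_{i=1}^h|\partial^{q_i}F_i|\prec\omega^h .
\end{equation}
For trace type this is trivial when $q\ge4$, and follows from Cauchy--Schwarz when $q=2,3$. For vector type the sum is $\prec1$, $\prec N^{1/2}$ or $\prec N$, according as $q-h$ is $0$, $1$ or larger.

Applying \eqref{cum} to both summands of the last factor of a hybrid gives
\begin{equation}\label{interp}
\frac{d}{d\tau}\E F=\sum_{a,b}\sum_{1\le|\mathbf q|\le q_0}n^{-|\mathbf q|/2}\,\E\Big[\frac{\dot\kappa_{\mathbf q}}{\mathbf q!}\,\partial^{\mathbf q}F\Big]+O(N^{-D}).
\end{equation}
Here $\dot\kappa_{\mathbf q}$ is the $\tau$-derivative of a conditional cumulant of the unscaled hybrid entries. It vanishes unless the time $T$ occurs. The first order is negligible, and the second order is $\E\mathcal LF$, where
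\[
\mathcal L=\frac1n\sum_{l<T}\big(\dot C_{Tl}\Delta_{Tl}+\dot C_{lT}\Delta_{lT}\big),\qquad
\Delta_{ij}=\sum_{a,b}\partial_i\bar\partial_j,\qquad|\dot C_{Tl}|\le\rho^{T-l}.
\]
The matrices $J_l=\partial_l\mathbb X$ are matrix units. The sums $\sum_{a,b}J_iGJ_j^*$ and $\sum_{a,b}J_j^*GJ_i$ each consist of one identity block, multiplied by $n\ma_{i-1,j-1}$ and $-n\mb_{ji}$ respectively. Thus
\begin{equation}\label{levi}
\Delta_{ij}\phi=n^2\ma_{i-1,j-1}\mb_{ji},\qquad
n^{-2}\Delta_{ij}\tr W\prec|\ma_{i-1,j-1}|+|\mb_{ji}| .
\end{equation}

\subsection*{Loop equations and their stability}

Put $\hat\ma_{il}=C_{il}\ma_{i-1,l-1}$. Put $\hat\mb_{il}=C_{l+1,i+1}\mb_{i+1,l+1}$ for $i,l<T$, and $\hat\mb_{iT}=\hat\mb_{Ti}=\delta_{iT}$. For rows with a recent time, define $\mathcal E$ by
\begin{equation}\label{loop}
\begin{pmatrix}1&-\hat\ma\\\hat\mb&1\end{pmatrix}
\begin{pmatrix}A&H\\H^*&-B\end{pmatrix}
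=\begin{pmatrix}0&1\\1&0\end{pmatrix}+\mathcal E .
\end{equation}

\begin{lemma}\label{l:loop}
Each block of $\mathcal E$ in these rows satisfies $\tr\mathcal E\prec1$, $v^*\mathcal Ew\prec N^{-1/2}$ and $\tr(\mathcal E'-\mathcal E)\prec N^{-1/2}$.
\end{lemma}

\begin{proof}
We use the high moment method for self-consistent equations, as in \cite{HKR}. By \eqref{rec}, the blocks are
\[
X_iG_{i-1,\iota}-\sum_l\hat\ma_{il}G_{\un l\iota}\qquad\text{and}\qquad
X_{i+1}^*G_{\un{i+1},\iota}+\sum_l\hat\mb_{il}G_{l\iota},
\]
except that the second is zero for $i=T$. By \eqref{var}, each of the three quantities for a block of the first kind has the form
\[
F=\sum_{a,b}\Big(X_i(a,b)\,\Omega_{ba}-\frac1n\sum_lC_{il}\bar\partial_l\Omega_{ba}\Big),
\]
with $\Omega=W$, $Wwv^*$ or $W'-W$. For the second kind, conjugate the roles of $X$ and $X^*$.

By \eqref{loop}, $F$ is of trace type in the first case and of vector type in the other two. The same index count shows that $\partial^{q-1}\Omega_{ba}$ obeys the bounds for a $q$th derivative of that type.

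Insert this form for one factor of $\E|F|^{2p}$ and use \eqref{cum}. The second order term in which the derivative falls on $\Omega_{ba}$ cancels the subtracted term. All other terms are covered by \eqref{count}. Hence
\[
\E|F|^{2p}\le N^\eta\sum_{h=1}^{2p}\omega^h\,\E|F|^{2p-h}+N^{-D}.
\]
H\"older's and Markov's inequalities give $F\prec\omega$.
\end{proof}

Write $\ma=r+\alpha$ and $\mb=1+\beta$, where scalars stand for multiples of the identity. Let $\Xi$ be the largest modulus of an entry of $\alpha$ or $\beta$. With $\theta=\sqrt\rho$ and $r_1=r+1-\theta$, define a seminorm on the off-diagonal entries by
\[
\mu(\alpha,\beta)=\max_{i\ne j}\theta^{\operatorname{dep}(i,j)}\max\big(|\alpha_{ij}|/r_1,\ |\beta_{ij}|\big).
\]

\begin{lemma}\label{l:stab}
We have $\mu(\alpha,\beta)\prec N^{-1}+\Xi^2$ and $\mu(\alpha'-\alpha,\beta'-\beta)\prec N^{-3/2}+\Xi/N$.
\end{lemma}

\begin{proof}
Pairs of depth greater than $2m$ contribute $O_\prec(N^{-10})$. For the other pairs, take normalised traces in \eqref{loop}. Using $N/n=1+r$, and taking the adjoint of the lower left equation, we obtain up to $O_\prec(1/N)$
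\begin{equation}\label{scalar}
\mh+\hat\ma\mb=1+r,\qquad \mh+\ma\hat\mb=1+r,\qquad \mb=\hat\mb\mh .
\end{equation}
Eliminating $\mh$ gives $\hat\ma\mb=\ma\hat\mb$ and $\mb=(1+r)\hat\mb-\hat\mb\ma\hat\mb$. With $\hat\alpha=\hat\ma-r$ and $\hat\beta=\hat\mb-1$, the linear parts of these equations are
\[
\hat\alpha+r\beta=\alpha+r\hat\beta,\qquad\alpha+\beta=(1-r)\hat\beta .
\]
The remaining parts consist of $O(m^2)$ monomials of degree two or three. Thus, up to $O_\prec(N^{-1}+\Xi^2)$,
\begin{equation}\label{lin}
\alpha_{ij}=\frac{\hat\alpha_{ij}-r^2\hat\beta_{ij}}{1+r},\qquad
\beta_{ij}=\frac{\hat\beta_{ij}-\hat\alpha_{ij}}{1+r}.
\end{equation}
For $i\ne j$, the hat changes the depth by one and multiplies by a number of modulus at most $\rho$. After multiplication by $\theta^{\operatorname{dep}(i,j)}$, the entries $\hat\alpha_{ij}$ and $\hat\beta_{ij}$ are therefore bounded by $\theta r_1\mu$ and $\theta\mu$. Moreover $r_1+r^2\le r_1(1+r)$ and $1+r_1\le(2-\theta)(1+r)$. It follows that
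\[
\mu\le\theta(2-\theta)\mu+O_\prec(N^{-1}+\Xi^2).
\]
Since $\theta(2-\theta)<1$, this is the first claim.

For the second, subtract the primed and unprimed equations. By \eqref{rank}, all entries of $\alpha'-\alpha$ and $\beta'-\beta$ are $\prec1/N$. The nonlinear terms thus differ by $O_\prec(\Xi/N+N^{-2})$. By Lemma \ref{l:loop}, the error terms differ by $O_\prec(N^{-3/2})$. The same contraction applies.
\end{proof}

\subsection*{Stability at all times}

\begin{lemma}\label{l:all}
For all hybrids with $T\le N^2$ we have $\Xi\prec N^{-1/2}$.
\end{lemma}

\begin{proof}
First append an independent Ginibre factor $X_T$. The mean of an inverse complex Wishart matrix is $\E[(u_T^*u_T)^{-1}\mid\mathcal F_{T-1}]=(u_{T-1}^*u_{T-1})^{-1}$, because $n=N-k$. The restriction of $X_T$ to $V_{T-1}^\perp$ is independent of $V_T$, so
\[
\E[X_T^*(1-R_{TT})X_T\mid\mathcal F_{T-1}]=1-R_{T-1,T-1}.
\]
For $i,j<T$, the conditional means of $\ma_{ij}$ and $\mb_{ij}$ are therefore their values at the previous final time. The entries $\ma_{Tj},\mb_{Tj}$ with $j<T$ are odd in $X_T$, while $\ma_{TT}=r$ and $\mb_{TT}=1$.

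By \eqref{rect}, \eqref{var} and \eqref{tele}, the gradients of all these entries in $X_T$ have conditional $L^p$ norms $\prec N^{-1/2}$. The Gaussian Poincar\'e inequality in $L^p$ shows that old entries of $\alpha,\beta$ change by $O_\prec(1/N)$, and that new entries are $O_\prec(1/N)$. Iterating over the times $-L,\dots,0$ gives $\Xi\prec1/N$ at $T=0$.

Now put
\[
U(T,\tau)=N\sum_{i,j\in[s,T]}e^{-(2\operatorname{dep}(i,j)+\tau)/L}\big(|\alpha_{ij}|^2+|\beta_{ij}|^2\big).
\]
Let $\chi$ be the smooth step function that vanishes on $[0,1]$, is constant on $[2,\infty)$, and has $\chi'(u)=\exp[-1/((u-1)(2-u))]$ in between. By the preceding paragraph, $U(0,1)\prec 1/N$ and
\[
\sqrt{U(T,0)}\le e^{-1/(2L)}\sqrt{U(T-1,1)}+O_\prec(N^{-1/2}).
\]
Hence $\chi(U(T,0))\le\chi(U(T-1,1))$ w.h.p.

Next we vary $\tau$. On $\{U\le2\}$ we have $\Xi\le CN^{-1/2}$. On this event $\sqrt N\,U$ obeys the trace type bounds, and Lemma \ref{l:stab} gives $\mu\prec1/N$. By \eqref{levi}, it follows that $\mathcal L\alpha_{ij},\mathcal L\beta_{ij}\prec1/N$. Together with \eqref{count}, this gives $\mathcal LU\prec N^{-1/2}$. So \eqref{count} and \eqref{interp} yield
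\[
\frac d{d\tau}\E\chi(U)\le\E\Big[-\frac UL\chi'(U)+N^\eta\sum_{h=1}^{q_0}N^{-h/2}|\chi^{(h)}(U)|\Big]+N^{-D}.
\]
On $(1,2)$ we have $|\chi^{(h)}(u)|\le C_h\chi'(u)((u-1)(2-u))^{2-2h}$. Distinguishing whether $(u-1)(2-u)\ge N^{-1/4}$ gives
\[
|\chi^{(h)}|\le C_hN^{(h-1)/2}\chi'+N^{-D}.
\]
Since $L=O(\log N)$, the negative term dominates, and the derivative is at most $CN^{-D}$.

Summing over $T$ gives $\E\chi(U)\le CN^{2-D}$. As $D$ is arbitrary, $U\le2$ w.h.p.
\end{proof}

We draw four consequences. First, Lemma \ref{l:stab} now gives
\begin{equation}\label{off}
\mu(\alpha,\beta)\prec N^{-1},\qquad\mu(\alpha'-\alpha,\beta'-\beta)\prec N^{-3/2}.
\end{equation}
Second, we may replace $\hat\ma,\hat\mb$ by $r,1$ in \eqref{loop} and solve the resulting $2\times2$ system. For recent $i$ and all $j\in[s,T]$, up to $O_\prec(N^{-1/2})$,
\begin{equation}\label{iso}
v^*A_{ij}w=\frac kN\delta_{ij}v^*w,\qquad v^*B_{ij}w=v^*H_{ij}w=\frac nN\delta_{ij}v^*w .
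\end{equation}

Third, consider the $d$ vectors $z$ of \eqref{rank} obtained by adding the columns $k+1,\dots,k+d$ of $Q_s$ one at a time. Let $\mathsf F_j$ consist of these columns of $Q_j$, and put $g=\mathsf F_T^*Y_{Ts}\mathsf F_s$. The bounds on $Z_{Ts}$ and $R'_{sT}$ give $\|g\|,\|g^{-1}\|\prec1$. Since $H_{Ts}\mathsf F_s=\mathsf F_Tg$, the vectors $z_i$ and $-z_{\un i}$ are the columns of $H_{is}\mathsf F_sg^{-1}$ and $B_{is}\mathsf F_sg^{-1}$. The frame $\mathsf F_s$ is $\mathcal F_s$-measurable, so \eqref{iso} gives
\begin{equation}\label{deloc}
v^*z_i\prec N^{-1/2},\qquad v^*z_{\un i}\prec N^{-1/2}\qquad(i\text{ recent}).
\end{equation}
In particular, \eqref{iso} also holds for the intermediate Green functions.

Fourth, any two of these vectors $z,\tilde z$, possibly equal, satisfy
\begin{equation}\label{over}
z_{\un T}^*\tilde z_{\un l}\prec\theta^{l-T}N^{-1/2}\quad(l<T),\qquad
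\|z_{\un T}\|=1,\qquad\|z_{T-1}\|^2=\frac Nn+O_\prec(N^{-1/2}).
\end{equation}
For the first bound, take $V_s'=V_s\oplus\mathbb C\mathsf F_sx$ with a fixed $x\in\mathbb C^d$. Then $n(\mb-\mb')_{lT}=f^*Y_{Tl}^*f$ with $f=\mathsf F_Tgx/\|gx\|$. Apply \eqref{off}, polarise in $x$, and use the bounds on $g^{\pm1}$. This bounds every entry of $\mathsf F_T^*Y_{Tl}^*\mathsf F_T$.

For the last claim, the $(T,T)$ entry of the first equation in \eqref{scalar} reads
\[
\mb_{TT}(1+\ma_{T-1,T-1})+\sum_{l<T}\hat\ma_{Tl}\mb_{lT}=1+r+\text{error}.
\]
Adding a dimension lowers $\mb_{TT}$ by $1/n$ and raises $\ma_{T-1,T-1}$ by $\|z_{T-1}\|^2/n$. It changes the sum and the error by $O_\prec(N^{-3/2})$. The claim now follows from Lemma \ref{l:all}.

\subsection*{Replacing one factor}

Let $\Lambda$ be one of $\Lambda_{k+1}(T),\dots,\Lambda_{k+d}(T)$, with associated vector $z$. Up to terms that are not differentiated in \eqref{interp}, it is a difference of two consecutive functions $\phi$. It is of vector type, and $\partial_l\Lambda=-z^*J_lz$. We apply \eqref{interp} to $\varphi(\Theta)$, where $\Theta=\sum_jt_j\Lambda_{k+j}(T)$ and $\varphi$ is smooth.

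\emph{Order two.} By \eqref{levi} and \eqref{off}, $\mathcal L\Lambda\prec N\cdot N^{-1}\cdot N^{-3/2}$. The weights in $\mu$ are absorbed by $|\dot C_{Tl}|\le\theta^{2(T-l)}$. The coefficient of $\varphi''$ is a sum of terms
\[
n^{-1}\dot C_{Tl}\,(z_{\un T}^*\tilde z_{\un l})(\tilde z_{l-1}^*z_{T-1})
\]
and their conjugates. They are $\prec N^{-3/2}$ by \eqref{over}.

\emph{Orders at least five.} The vector type bounds give $N^{-5/2}\cdot N$.

\emph{Orders three and four.} We may take the cumulants to be deterministic and independent of $(a,b)$, and all block indices to be recent. By \eqref{deloc}, every derivative of $\Lambda$ is then $\prec1/N$. So terms with two or more differentiated $\Lambda$'s contribute $O_\prec(N^{-3/2})$. For the others, \eqref{var} and \eqref{rank} give
\begin{equation}\label{chain}
\partial^q\Lambda=-\sum_{\pi\in S_q}z^*J^{(\pi(1))}GJ^{(\pi(2))}\cdots GJ^{(\pi(q))}z+O_\prec(N^{-2}).
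\end{equation}
Here each $J^{(i)}$ is the matrix $J_l$ or $J_l^*$ belonging to the $i$th derivative.

For $q=3$, omit the block indices and conjugations. Up to exchanging $a,b$ and transposing entries, each term has one of the forms
\[
z_az_bG_{aa}G_{bb},\qquad z_az_bG_{ab}G_{ab},\qquad z_az_aG_{ab}G_{bb}.
\]
Each sums over $a,b$ to $O_\prec(1)$. For the first, $\sum_az_aG_{aa}\prec1$ by \eqref{iso} and \eqref{deloc}, applied to coordinate vectors and to the constant vector. For the second, use $\sum|G_{ab}|^2\prec N$. The third is a matrix element of $G$ between vectors of norms $\prec N^{-1/2}$ and $\prec N^{1/2}$. Order three thus contributes $O_\prec(N^{-3/2})$.

For $q=4$, we may drop the terms $a=b$ and replace $G$ by its limit \eqref{iso}, with an error of the same size. The index $a$ always belongs to an underlined block and the index $b$ to a plain block. Only chains that alternate between $J_l$ and $J_l^*$ with a single time $l$ survive, and necessarily $l=T$. This is why cumulants between different times do not appear in \eqref{centre}. Each of the two alternating patterns occurs four times. By \eqref{over},
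\[
\sum_{a,b}\partial_T^2\bar\partial_T^2\Lambda
=4N\Big(\frac{k^2n}{N^3}\|z_{\un T}\|^2-\frac{kn^2}{N^3}\|z_{T-1}\|^2\Big)+O_\prec(N^{1/2})
=-\frac{4kn^2}{N^2}+O_\prec(N^{1/2}).
\]
The coefficient of this derivative in \eqref{interp} is $\tau^3\kappa_T/n^2$.

Altogether, for $\varphi$ whose derivatives of every order $h\geq 0$ are $O_h(N^C)$,
\begin{equation}\label{ode}
\frac d{d\tau}\E\varphi(\Theta)=-4\tau^3\frac{k\kappa_T}{N^2}\Big(\sum_jt_j\Big)\E\varphi'(\Theta)
+O\Big(|t|N^{-3/2+\eta}\sum_{h=1}^{q_0}\E|\varphi^{(h)}(\Theta)|+N^{-D}\Big).
\end{equation}

At $\tau=0$, Bartlett's decomposition shows that the numbers $n|\mathsf R_T(i,i)|^2$ are independent Gamma variables of shapes $N-i+1$, independent of the past. Take $\varphi(x)=e^{ix}$, solve \eqref{ode}, and iterate over $T=1,\dots,M$. Every multiplier has modulus at most one, so the errors add. This proves the first assertion of Theorem \ref{t:qr}.

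For the second, take $d=t=1$ and
\[
\varphi(x)=\Big(\frac{1+x^2}{1+x^2/N^2}\Big)^p,
\]
with the argument centred at its Ginibre mean. Then $|\varphi^{(h)}|\le C_h\varphi$. The centred logarithm $Z$ of the Gamma variable satisfies $\E Z^2e^{C|Z|}=O(1/N)$. Thus the Ginibre step and the flow \eqref{ode} each multiply $\E\varphi$ by at most $1+C/N$. For $M=O(N)$ the expectation stays bounded, and $k\mathcal K/N^2=O(1)$. Markov's inequality completes the proof. \qed

\section{Bulk Statistics}

Both limiting kernels can be written as
\begin{equation}\label{kernel}
K(x,y)=\sum_{j\in\mathcal Z}e^{jx-\gamma j^2/2}\int_{i\mathbb R}\frac{du}{2\pi i}\,e^{\gamma u^2/2-yu}\,\ell_j(u).
\end{equation}
Below, point processes converge in law for the vague topology. Correlation functions converge when integrated against continuous functions of compact support.

\begin{theorem}\label{t:bulk}
Assume (A1)--(A3). Let $k\to\infty$ with $k\le(1-\varepsilon)N$, and let $M/(N-k)\to\gamma\in(0,\infty)$. Then the points $2M\lambda_i-c_k$ converge, together with all correlation functions, to the determinantal process with kernel \eqref{kernel}, where
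\[
\mathcal Z=\mathbb Z,\qquad\ell_j(u)=\frac{\sin\pi(u-j)}{\pi(u-j)} .
\]
\end{theorem}

Shift the contour to $u=j+iv$ and use $\ell_j(j+iv)=\frac1{2\pi}\int_{-\pi}^\pi e^{vw}dw$. This gives the unfolded kernel
\[
\gamma K(\gamma x,\gamma y)=\frac\gamma{2\pi}\sum_{j\in\mathbb Z}e^{\gamma j(x-y)}
\operatorname{Re}\operatorname{erfi}\Big[\frac\pi{\sqrt{2\gamma}}+i\sqrt{\frac\gamma2}\,(y-j)\Big],
\]
which is the bulk kernel of \cite{ABK19} with $ap=1/\gamma$.

To prove the theorem, we show that a fixed number of QR exponents determines the local spectrum to any prescribed accuracy. For a matrix $S\ge0$ of size $N'$, let $e_i(S)$ be the elementary symmetric polynomials of its eigenvalues, and put
\[
\nu_i(S)=\log\frac{e_i(S)}{e_{i-1}(S)},\qquad\bar\nu_i(S)=\nu_i(S)-\log\frac{N'-i+1}i .
\]
By Newton's inequalities, $\nu_i$ decreases in $i$. We set $\nu_i=+\infty$ for $i\le0$ and $\nu_i=-\infty$ beyond the rank. It is classical that $e_i/\binom{N'}i$ is preserved in mean under random corners, see \cite{GM}. We need concentration of the ratios.

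\begin{lemma}\label{l:corner}
Let $S\ge0$ be a deterministic $N\times N$ matrix of rank at least $k_0+d$. Let $\hat S$ be the $d\times d$ Schur complement of the leading $k_0$-block in the leading $(k_0+d)$-block of $Q_0^*SQ_0$. For $1\le i\le d$ and every $p$,
\[
\|\bar\nu_{k_0+i}(S)-\bar\nu_i(\hat S)\|_{L^p}\le C_p\big((d-i+1)^{-1/2}+1_{k_0>0}\,i^{-1/2}\big).
\]
\end{lemma}

\begin{proof}
Compress a matrix with eigenvalues $x_1,\dots,x_{N'}$ to a uniformly random hyperplane. This multiplies $e_j$ by $\sum_ag_aw_j(a)/\sum_ag_a$. Here the $g_a$ are independent standard exponential variables, and $w_j(a)=e_j(x\setminus x_a)/e_j(x)$. We have $\sum_aw_j(a)=h:=N'-j$. Newton's inequalities give $0\le w_j\le w_{j-1}\le1$. The increment of $\bar\nu_j$ is therefore
\[
\log(1+1/h)-\log(1+\mathsf u/\mathsf v),\qquad
\mathsf u=\sum_ag_a(w_{j-1}-w_j)(a),\qquad\mathsf v=\sum_ag_aw_j(a).
\]
We have $\E\mathsf u=1$, $\E\mathsf v=h$, $0\le\operatorname{Cov}(\mathsf u,\mathsf v)\le1$, $\|\mathsf u\|_{L^p}\le C_p$ and $\|\mathsf v-h\|_{L^p}\le C_p\sqrt h$. Also $\E e^{-t\mathsf v}\le(1+t)^{-h}$, so $\E\mathsf v^{-q}\le\Gamma(h-q)/\Gamma(h)$ for $0<q<h$. Now use
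\[
\frac1{\mathsf v}=\frac1h-\frac{\mathsf v-h}{h^2}+\frac{(\mathsf v-h)^2}{h^2\mathsf v}.
\]
It shows that, for large $h$, the increment has mean $O(h^{-2})$ and $L^p$ norm $O(h^{-1})$, uniformly in $x$. For bounded $h\ge1$ the same bounds follow from $\E\mathsf v^{-1/2}\le C$.

Reduce the size from $N$ to $k_0+d$, with $j=k_0+i$. The values of $h$ are distinct and at least $d-i+1$. Burkholder's inequality gives the first error term.

Next, $\hat S^{-1}$ is a $d\times d$ corner of the inverse of the remaining matrix, whose law is unitarily invariant. Inversion sends $\bar\nu_j$ to $-\bar\nu_{N'-j+1}$. The same argument, now with $h\ge i$, gives the second term.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:bulk}]
Let $S=Y^*Y$. By Lemma \ref{l:out}, its rank exceeds $(1-\varepsilon/2)N$ w.h.p. We apply Lemma \ref{l:corner} conditionally on $S$.

\emph{A finite block.} Fix $J$ and put $\mathcal Z_J=\{-J,\dots,J\}$. Let $\hat S$ be the block with the indices $k-j$, $j\in\mathcal Z_J$. Its law is unitarily invariant, and its Cholesky pivots are $e^{\Lambda_{k-j}}$. By Theorem \ref{t:qr} and Stirling's formula, the variables $\Lambda_{k-j}-\bar\Lambda_k$ converge to independent normal variables with means $\gamma j$ and variance $\gamma$.

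Every diagonal entry of $\hat S$ has the law of the first pivot, and the determinant is the product of the pivots. Hence $e^{-\bar\Lambda_k}\hat S$ is tight among positive definite matrices.

We identify the limit by the spherical transform, the tool also used in \cite{Ahn}. Let $\varrho$ list $\mathcal Z_J$ in decreasing order, and let $\Delta$ now denote the Vandermonde determinant. For an invariant matrix with logarithmic eigenvalues $y$ and logarithmic pivots $\Lambda$, the Gelfand--Naimark formula reads
\[
\E\big[e^{(\zeta-\varrho)\cdot\Lambda}\,\big|\,y\big]=\frac{\Delta(\varrho)\det[e^{\zeta_ay_b}]}{\Delta(\zeta)\det[e^{\varrho_ay_b}]} .
\]
The expectation of this function, for all complex $\zeta$, determines the law of $y$ \cite{Gan}. For any subsequential limit it equals $e^{\gamma(\zeta\cdot\zeta-\varrho\cdot\varrho)/2}$. By Andr\'eief's identity, the same value is obtained from the density proportional to
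\begin{equation}\label{dbm}
\Delta(y)\det[e^{\varrho_ay_b}]\,e^{-|y|^2/(2\gamma)} .
\end{equation}
So the logarithmic eigenvalues of $e^{-\bar\Lambda_k}\hat S$ converge to \eqref{dbm}, which is Dyson's Brownian motion started from $\gamma\mathcal Z_J$.

Let $\ell_j^J$ be the Lagrange interpolation polynomials for $\mathcal Z_J$. With $\mathcal Z_J$ and $\ell_j^J$ in \eqref{kernel}, the functions of $x$ and of $y$ in the summands are biorthogonal, by Fourier inversion. Thus \eqref{dbm} is determinantal with that kernel. Explicitly,
\[
\ell_j^J(u)=\frac{(-1)^jJ!^2}{(J+j)!(J-j)!}\,\frac u{u-j}\prod_{i=1}^J\Big(1-\frac{u^2}{i^2}\Big).
\]
This converges to $\ell_j(u)$ and is bounded by $e^{\pi|u|}$ on $i\mathbb R$. The kernels therefore converge locally uniformly as $J\to\infty$, and \eqref{dbm} converges to the process in the theorem.

\emph{Convergence of the ratios.} Put $\nu_j^N=\nu_{k+j}(S)-c_k$. Put $\nu_j^{[J]}=\nu_{J+1+j}(\operatorname{diag}e^y)$, with $y$ distributed as in \eqref{dbm}. Restrict $j$ to a fixed finite set. By Lemma \ref{l:corner}, the bounded-Lipschitz distance between the laws of $(\nu_j^N)$ and $(\nu_j^{[J]})$ tends to zero when first $N\to\infty$ and then $J\to\infty$. Both sequences of laws are therefore Cauchy and have the same limit, the law of a sequence $(\nu_j^\infty)$.

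Lemma \ref{l:corner} with $d=1$ and the tail bound of Theorem \ref{t:qr} give $\Pp(|\nu_i(S)-c_i|>y)\le C_py^{-p}$ for $i\le(1-\varepsilon/2)N$ and $1\le y\le N$. Moreover $c_i-c_{i+1}\ge M/(2N)$. Hence, for fixed $x>0$,
\begin{equation}\label{tails}
\Pp(\nu_j^N>-x)+\Pp(\nu_{-j}^N<x)\le C_{p,x}\,j^{-p}\qquad(1\le j\le\varepsilon N/2).
\end{equation}
In particular, $\nu_j^\infty\to\mp\infty$ almost surely as $j\to\pm\infty$.

\emph{From ratios to points.} Put $\tilde S=e^{-c_k}S$ and consider
\[
\Phi_N(z)=\frac{\det(1+z\tilde S)}{z^ke_k(\tilde S)}
=1+\sum_{j\ge1}z^je^{\nu_1^N+\dots+\nu_j^N}+\sum_{j\ge1}z^{-j}e^{-\nu_0^N-\dots-\nu_{1-j}^N}.
\]
Its zeros are $-e^{c_k-2M\lambda_i}$. By Skorokhod's theorem we may assume that all $\nu_j^N$ converge almost surely. They are monotone in $j$, and their limits diverge as $j\to\pm\infty$. So the tails of the series are dominated by geometric series on every compact annulus. Thus $\Phi_N$ converges locally uniformly on $\mathbb C\setminus\{0\}$ to the series built from $\nu^\infty$, whose constant coefficient is one. By Hurwitz's theorem the zeros converge. The same argument applies to $\nu^{[J]}$ and identifies the limiting process.

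\emph{Correlation functions.} It remains to bound all moments of the number of points in a compact interval. Let $I\ge1$ be the least integer with $\nu_I^N\le-1$ and $\nu_{-I}^N\ge1$. By \eqref{tails} and $I\le N$, all moments of $I$ are bounded.

Let $x_i$ be the eigenvalues of $\tilde S$. The distribution on the integers with weights $e_j(\tilde S)$ is that of a sum of independent Bernoulli variables with means $x_i/(1+x_i)$. The weights decay geometrically outside $[k-I-1,k+I]$. The variance therefore satisfies
\[
\sum_i\frac{x_i}{(1+x_i)^2}\le CI^2 .
\]
This bounds the number of points in any compact interval by $C'I^2$.
\end{proof}

\section{Soft Edge Statistics}

For $k=1$ and $M=O(N)$, the cumulant term in \eqref{centre} tends to zero. At the soft edge even the position is then universal.

\begin{theorem}\label{t:edge}
Assume (A1)--(A3) and let $M/N\to\gamma\in(0,\infty)$. Then the points $2M\lambda_i-M\psi(N)-\log N$ converge, together with all correlation functions, to the determinantal process with kernel \eqref{kernel}, where
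\[
\mathcal Z=\{0,-1,-2,\dots\},\qquad\ell_j(u)=\frac{(-1)^j}{|j|!\,(u-j)\Gamma(u)} .
\]
The largest point converges in law to the largest point of this process.
\end{theorem}

This is the soft edge kernel of \cite{ABK19,LWW}, in the form obtained from \cite[Eq.~(1.15)]{LWW} by summing the residues in one variable.

\begin{proof}
Repeat the proof of Theorem \ref{t:bulk} with $k=1$, $\mathcal Z_J=\{-J,\dots,0\}$ and $d=J+1$. Now $k_0=0$, so the second error term in Lemma \ref{l:corner} is absent. The difference between $\nu_i$ and $\bar\nu_i$ requires us to shift the points of \eqref{dbm} by $-\log d$. Accordingly we put $\nu_j^{[J]}=\nu_{1+j}(d^{-1}\operatorname{diag}e^y)$ for $j\ge0$.

In the kernel, this shift replaces the Lagrange polynomial by
\[
d^{\,j-u}\ell_j^J(u)=\ell_j(u)\,\frac{d^{\,j-u}\,\Gamma(d+u)}{\Gamma(d+j)} .
\]
The last fraction tends to one and has modulus at most one on $i\mathbb R$. Also $|\ell_j(u)|\le1/|\Gamma(1+u)|$ there. So the kernels converge locally uniformly.

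The functions $z\Phi_N(z)$ now converge on all of $\mathbb C$, and the limit does not vanish at zero. Thus no point escapes to $+\infty$, which gives the last assertion.
\end{proof}

The rate in Theorem \ref{t:qr} also reaches into the deterministic phase.

\begin{theorem}\label{t:gauss}
Assume (A1)--(A3). Let $M/N\to\infty$, $M\le N^{2-\eta}$ and $1\le k\le(1-\varepsilon)N$, for fixed $\eta,\varepsilon>0$. For fixed $d$, the variables
\[
\sqrt{\frac{N-k}M}\,\big(2M\lambda_{k+j}-c_{k+j}\big),\qquad0\le j<d,
\]
converge in law to independent standard normal variables.
\end{theorem}

\begin{proof}
Use Theorem \ref{t:qr} with $t$ of order $\sqrt{N/M}$. The error is $O(\sqrt M\,N^{-1+\eta/4})=o(1)$. This proves the statement for $\Lambda_i-\bar\Lambda_i$. Lemma \ref{l:corner} with $d=1$ transfers it to $\nu_i(S)-c_i$.

The spacings of the $c_i$ are of order $M/N\gg\sqrt{M/N}$. So, with probability tending to one, both $\nu_{i-1}-\nu_i$ and $\nu_i-\nu_{i+1}$ exceed $4$. On the circle $|z|=e^{-\nu_i+2}$, the term of degree $i$ in $\det(1+zS)$ then dominates the sum of the others, since $2/(e^2-1)<1$. On $|z|=e^{-\nu_i-2}$ the term of degree $i-1$ dominates. Rouch\'e's theorem gives $|2M\lambda_i-\nu_i|\le2$.
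\end{proof}

\section{Conclusions}

Under (A1)--(A3), the interpolating statistics of \cite{ABK19} persist for complex factors that are at once non-Gaussian and dependent in time. Correlations between consecutive factors may have any fixed strength below one. They change neither the transition parameter nor the position of the picket fence. Equation \eqref{lin} explains why: traces connecting different times are damped by the correlation coefficient at each step. The only remnant of the model is the translation by $-k\mathcal K/N^2$ in \eqref{centre}.

The theorems do not cover the hard edge, the regime $M\ll N$, real entries, or correlations between different positions in the matrix. Slowly decaying memory is also left open. It would require a polynomial growth bound in place of the subexponential one of Lemma \ref{l:out}.

\end{document}
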